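# COMPUTATIONAL LIMITS OF HONEST INFERENCE FOR NETWORK CAUSAL EFFECTS WITH UNSUPPORTED EXPOSURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a network design excludes some exposures, a causal contrast is bounded by two linear programs whose inputs must be estimated. Projecting a confidence region through these programs gives an honest interval, but the given restrictions may permit a much shorter one. We determine how much of this loss a general polynomial-time procedure can recover. The criterion is expected length in excess of the identification diameter, relative to its minimax value for the given restrictions. The setting has $s$ supported cells, outcomes in $[0,1]$, supported means in $[1/4,3/4]$, a known dependency graph, and sampling scale $\sigma=\sqrt{(1+\Delta)/(Np)}\le1$. At a fixed confidence level, a projection using three linear programs is always within a factor $O(\sqrt s)$ of this benchmark. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no honest polynomial-time procedure guarantees a factor $o(\sqrt s)$: it must incur excess $\Omega(\sigma)$ on systems where $O(\sigma/\sqrt s)$ is attainable. Under the same assumption, a gap of order $s^{1/2-\varepsilon}$ remains when the only restrictions are range bounds and bidirectional transformation distances. For procedures that access the restrictions only through endpoint evaluations, the $\sqrt s$ gap holds unconditionally for up to $2^{s/64}$ evaluations. The lower bounds hold along infinite sequences of dimensions and use restrictions scaled to $\sigma$.

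**Keywords:** partial identification; network interference; honest confidence intervals; linear programming; computational lower bounds; dependency graph.

## 1 INTRODUCTION

Operational rules often prevent an experiment from producing every exposure that matters for policy. An analyst then links the missing exposure means to the observed ones through scientific restrictions. Anonymous (2026) formalizes this practice by a completion polytope and gives two routes to finite-sample inference. Projection is always available. An affine interval becomes available when a vertex certificate shows that both endpoints are affine on a pilot region.

The two routes have different scales. Suppose each of $s$ supported cells has influence at most $1/s$ on the endpoints and is estimated with error $\sigma$. Errors add under projection, which can enlarge the interval by order $\sigma$. They average under affine evaluation, which costs only $\sigma/\sqrt s$. The minimax result of Anonymous (2026, Corollary 5.1) fixes $s$, so its constants absorb this difference.

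A failed certificate does not mean that the smaller scale is out of reach. An endpoint with many small kinks can be close to a quadratic, and a quadratic can be debiased. This suggests a general procedure that reads the restrictions and reports an interval nearly as short as they allow. We show that no such procedure runs in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Our results assume interior supported means, a known dependency graph, $\sigma\le1$, and a divisibility convention. A reshaped projection is within $O(\sqrt s)$ of the minimax excess length for every system of restrictions (Theorem 4.1). Under $\mathrm{NP}\not\subseteq\mathrm{BPP}$, this factor is optimal in order (Theorem 5.1), and its exponent remains optimal for transformation distances (Theorem 5.2). An exponential lower bound on endpoint evaluations needs no complexity assumption (Theorem 5.3).

In the hard examples, both the identified set and the short interval are easy to compute. The difficulty lies in knowing whether that interval is valid. The lower bounds therefore concern a single procedure that must be honest across many systems of restrictions.

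## 2 Related Work

**Support deficiency and linear-programming bounds.** Exposure mappings and inverse-probability scores come from the design-based interference literature (Aronow & Samii, 2017). Lipschitz restrictions give sharp bounds without overlap (Khan et al., 2024; Wang et al., 2026). Tractable inference for linear systems is developed by Fang et al. (2023) and Budanova & Mbakop (2026), while Ji et al. (2023) obtain validity from weak duality and sample splitting. We use the model of Anonymous (2026) and ask what length guarantee any tractable honest method can have.

**Minimax length.** For linear functionals on convex classes, convex programming yields nearly minimax procedures in Gaussian and related models (Donoho, 1994; Juditsky & Nemirovski, 2009; Armstrong & Kolesár, 2018). Our lower bounds obstruct an analogous guarantee for excess length. Nonsmooth functionals can be statistically much harder than linear ones (Cai & Low, 2011). Blanchard et al. (2018) place the testing radius of every convex Gaussian hypothesis between the parametric scale and $\sqrt s$ times that scale. Theorem 4.1 adapts their comparison to network intervals. Our main contribution is its computational converse.

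**Computational barriers.** Zhang et al. (2014) derive a statistical gap from a worst-case complexity assumption, for regression estimators required to be sparse. Diakonikolas et al. (2026) prove statistical-query lower bounds for robust confidence sets. Boushehrian et al. (2026) show that analytical instrumental-variable bounds need exponentially many terms. We know of no earlier computational lower bound on the length of honest intervals for linear-programming bounds.

**Borrowed tools.** We hide witnesses by coset coding (Wyner, 1975). Wiretap coding and secret sharing appear in hardness results for learning by Decatur et al. (1999) and Hirahara (2022). Our first construction combines the hardness of quadratic maximization (Bellare & Rogaway, 1995) with a disjunctive formulation (Balas, 1998). The second uses the known graph representation of concave functions of cardinality (see Veldt et al., 2022). Its cut comparison resembles those in robust network design (Chekuri et al., 2007).

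## 3 Framework and Benchmark

We first recall the sampling model and the completion interval. We then attach a minimax benchmark to each system of restrictions and specify the procedures that compete with it.

**Model and support.** There are $n$ units and $R$ independent stable waves. Index the $N=nR$ unit–wave pairs by $i$. Each pair receives one of $s\ge2$ supported exposures $E_i$, with known probabilities $p_i(e)\ge p$, so $sp\le1$. All other exposures have probability zero. The outcome $Y_i$ lies in $[0,1]$, and its conditional mean given the assignment depends only on the unit and its exposure. Define

$$X_i=\Big(\frac{\mathbf 1\{E_i=e\}Y_i}{p_i(e)}\Big)_{e\le s},\qquad m=\frac1N\sum_i\mathbb EX_i .$$

Thus $m$ is the vector of supported means. The scores have a known dependency graph of maximum degree at most $\Delta$: disjoint index sets with no edge between them carry independent families. Put

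$$q=1+\Delta,\qquad \sigma^2=\frac{q}{Np}.$$

Throughout, $\sigma\le1$, $2q$ divides $n$, and $\alpha\in(0,1/2)$ is a fixed rational number. Since only one exposure occurs at a time, $\operatorname{Cov}(X_i)\preceq I/p$.

**Specifications.** A specification $\mathsf S=(A,b,D,\ell;n,R,p,\Delta)$ has rational entries. The full mean vector $\nu$ obeys the feasible system $A\nu\le b$, the matrix $D$ selects its supported coordinates, and the target is $\ell^\top\nu$. The system always includes the *range bounds* $0\le\nu\le1$ and $1/4\le D\nu\le3/4$. Write

$$\mathcal M=\{D\nu:A\nu\le b\},\qquad \Theta(m)=\{\ell^\top\nu:D\nu=m,\ A\nu\le b\}=[\theta^-(m),\theta^+(m)],$$

and $\omega=\theta^+-\theta^-$.

A specification is *metric* if its remaining rows are $|\nu_e-\nu_{e'}|\le c_{ee'}$ along the edges of an undirected graph. These rows are equivalent to a Lipschitz restriction in the bidirectional path distance. A specification is *diffuse* if

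$$|\theta^\pm(m)-\theta^\pm(m')|\le\|m-m'\|_1/s\qquad(m,m'\in\mathcal M).$$

Diffuse specifications satisfy the sensitivity condition of Anonymous (2026, Corollary 5.1) with $\bar\Gamma=1$.

**Excess length.** Let $\mathcal P(\mathsf S)$ contain all experiments satisfying these conditions. A procedure receives $\mathsf S$, the exposure probabilities, the dependency graph, and the data. It is *honest on* $\mathsf S$ if its interval $\widehat I$ contains $\Theta(m)$ with probability at least $1-\alpha$ under every $P\in\mathcal P(\mathsf S)$. Define

$$\mathfrak L(\widehat I,\mathsf S)=\sup_{P\in\mathcal P(\mathsf S)}\mathbb E_P\{\operatorname{diam}\widehat I-\omega(m)\}_+,\qquad \mathfrak R(\mathsf S)=\inf_{\widehat I\text{ honest on }\mathsf S}\mathfrak L(\widehat I,\mathsf S).$$

The loss is the sampling enlargement bounded in Anonymous (2026, Corollary D.1). The benchmark $\mathfrak R(\mathsf S)$ allows a method tailored to $\mathsf S$, but that method does not know $m$.

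**Computation.** A *polynomial-time procedure* is one possibly randomized algorithm whose running time on rational inputs is polynomial in their bit length. Constants $c_\alpha,C_\alpha>0$ depend only on $\alpha$.

## 4 Estimation and Projected Inference

This section gives two upper bounds. Projection through a nearly Euclidean region competes with the benchmark on every specification (Theorem 4.1). A pairwise statistic reaches the affine scale when the endpoints are close to quadratic (Proposition 4.1).

**Algorithm 1** Projection through a nearly Euclidean polytope

1. Clip each coordinate of $N^{-1}\sum_iX_i$ to $[0,1]$ and call the result $\widehat m$.
2. Set $\Psi(m')=\sum_e\chi(m'_e-\widehat m_e)$, where $\chi(a)=\max_{j\in\mathbb Z,\,|j|\le N}(2ja/N-j^2/N^2)$.
3. Compute $\bar\Psi=\max\{s\sigma^2/\alpha,\ \min_{\mathcal M}\Psi\}$.
4. Return the range $\widehat I^{\rm proj}$ of $\ell^\top\nu$ over $\{A\nu\le b,\ \Psi(D\nu)\le\bar\Psi\}$.

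**Theorem 4.1** (Competitive projection). *Algorithm 1 solves three linear programs of polynomial size. On every specification it is honest and satisfies*

$$\mathfrak L(\widehat I^{\rm proj},\mathsf S)\le\frac{100}{(1-2\alpha)^2\sqrt\alpha}\,\sqrt s\;\mathfrak R(\mathsf S).$$

*On diffuse specifications, also $\mathfrak L(\widehat I^{\rm proj},\mathsf S)\le6\sigma/\sqrt\alpha$.*

**Why the factor is $\sqrt s$.** The region has expected Euclidean radius of order $\sigma\sqrt s$, whereas the coordinate box of Anonymous (2026) has radius of order $\sigma s$. A segment across the region splits into $O(\sqrt s)$ steps of length comparable to $\sigma$. Every honest interval must pay for the largest endpoint change over one such step.

**Quadratic endpoints.** Let $\delta$ be the power of two with $2^{-21}\sigma<\delta\le2^{-20}\sigma$, and set $\zeta=2^{22}\sigma/\sqrt s$. Write $i\sim j$ when $i$ and $j$ are equal or adjacent. For an orthogonal projection $\Pi$, define

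$$Q(m)=\frac{\|\Pi(m-\frac12\mathbf 1)\|_2^2}{4s\delta},\qquad \widehat Q=\frac1{4s\delta N^2}\sum_{i\not\sim j}\big(X_i-\tfrac12\mathbf 1\big)^\top\Pi\big(X_j-\tfrac12\mathbf 1\big),$$

where the sum is over ordered pairs. We use the condition

$$\|\Pi(m-\tfrac12\mathbf 1)\|_2\le\sigma\sqrt s\qquad(m\in\mathcal M).\tag{1}$$

Call $\mathsf S$ *nearly quadratic* with parameters $(\Pi,\kappa)$ if (1) holds and, throughout $\mathcal M$:

- $\theta^-$ is within $\sigma/\sqrt s$ of $\kappa+Q$;
- $\theta^+$ is either constant or within $\sigma/\sqrt s$ of $-\kappa-Q$.

**Proposition 4.1** (Affine scale without affine endpoints). *Under (1), $\mathbb E\{\widehat Q-Q(m)\}^2\le\zeta^2$ for every experiment in $\mathcal P(\mathsf S)$. Every nearly quadratic specification has $\mathfrak R(\mathsf S)\le C_\alpha\sigma/\sqrt s$.*

## 5 Computational Lower Bounds

We now show that a general procedure cannot always exploit Proposition 4.1. Linear restrictions give the exact order of the gap (Theorem 5.1). Transformation distances give the same exponent (Theorem 5.2). Endpoint evaluations give an unconditional version (Theorem 5.3).

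In this section $p=1/s$. Fix any schedule $(n,R,\Delta)$, as functions of $s$, that satisfies the conditions of Section 3, is bounded by a polynomial in $s$, and is computable in time polynomial in $s$. For example, take any fixed $R$ and $\Delta$, with $n=2qs$. Each result holds for every such schedule.

**Theorem 5.1** (Hardness of improving projection). *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $\widehat I$ be a polynomial-time procedure that is honest on all diffuse specifications. For infinitely many $s$, there are a diffuse specification $\mathsf S$ of size polynomial in $s$ and an experiment $P\in\mathcal P(\mathsf S)$ with $\omega(m)=0$ such that*

$$\mathfrak R(\mathsf S)\le C_\alpha\frac{\sigma}{\sqrt s},\qquad \mathbb E_P\operatorname{diam}\widehat I\ge c_\alpha\sigma.$$

The target is point identified under $P$, so the gap there concerns the entire length of the interval. Theorems 4.1 and 5.1 immediately give the following.

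**Corollary 5.1** (Optimal polynomial-time factor). *An honest polynomial-time procedure can guarantee $\mathfrak L\le O(\sqrt s)\,\mathfrak R$ on all specifications. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none can guarantee $\mathfrak L\le o(\sqrt s)\,\mathfrak R$.*

**Why honesty reveals satisfiability.** We turn a Boolean formula into a specification. If the formula is far from satisfiable, the lower endpoint is nearly quadratic. If it is satisfiable, the endpoint falls below that quadratic by order $\sigma$ at means that encode a satisfying assignment. This alone gives no reduction, since finding those means is itself hard. We therefore randomize the encoding so that its data law is almost the same as that of uniformly random means, which anyone can simulate. On the simulated data, an honest procedure must lower its limit whenever a satisfying assignment exists.

**Theorem 5.2** (Hardness for transformation distances). *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix $\varepsilon\in(0,1/2)$. Let $\widehat I$ be a polynomial-time procedure that is honest on all diffuse metric specifications. For infinitely many $s$, some such specification, of polynomial size and with $\ell^\top\mathbf 1=0$, satisfies*

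$$\mathfrak R(\mathsf S)\le C_\alpha\frac{\sigma}{\sqrt s},\qquad \mathfrak L(\widehat I,\mathsf S)\ge\sigma s^{-\varepsilon}.$$

**Why distances suffice.** Distance restrictions represent minimum cuts, which cannot express parity directly. They can express any concave function of a count that vanishes at its extremes, and a concave quadratic minus a parity indicator is such a function. We can therefore place a small parity computation inside the cut function of a complete graph. Parities then hide the witness.

**Endpoint access.** The vertex certificate evaluates an endpoint at every vertex of a pilot polytope, which means $2^s$ evaluations for a box. To study such access, suppose $\mathcal M=[\frac12-\delta,\frac12+\delta]^s$ and $\theta^+\equiv\delta/4$ are known. An *endpoint oracle* answers a query $m\in\mathcal M$ with $\theta^-(m)$ and some subgradient at $m$. The procedure may query adaptively and compute without limit, but it has no other access to the restrictions.

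**Theorem 5.3** (Exponentially many evaluations). *Let $s=16h2^h$, with $h$ a sufficiently large integer. Suppose a procedure makes at most $2^{s/64}$ queries and is honest for every diffuse specification of this form and every endpoint oracle for it. Then some such specification and oracle satisfy $\mathfrak R\le C_\alpha\sigma/\sqrt s$ and $\mathfrak L\ge c_\alpha\sigma$.*

## 6 Discussion

Identification and sampling do not fully determine the length that a general method can deliver. With many supported cells, establishing the validity of a bias correction can be intractable even when applying it is easy. Under $\mathrm{NP}\not\subseteq\mathrm{BPP}$, a better guarantee than that of Algorithm 1 requires a narrower class of restrictions. Limiting attention to transformation distances does not improve the exponent.

The hard specifications are engineered. They have polynomially many unsupported cells, their restrictions operate at the scale $\sigma$, and the constants are not optimized. The results do not limit a method designed for one known polytope. For metric specifications, we do not know whether the factor $s^{-\varepsilon}$ in Theorem 5.2 can be removed.

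## REFERENCES

Anonymous. Partial identification of network causal effects under structural support deficiency. Submission to ICLR 2027, 2026.

T. B. Armstrong and M. Kolesár. Optimal inference in a class of regression models. *Econometrica*, 86, 2018.

P. M. Aronow and C. Samii. Estimating average causal effects under general interference, with application to a social network experiment. *Annals of Applied Statistics*, 11, 2017.

E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89, 1998.

M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. *Mathematical Programming*, 69, 1995.

G. Blanchard, A. Carpentier, and M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics*, 12, 2018.

A. Boushehrian, M. R. Badri, S. Akbari, and N. Kiyavash. Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802, 2026.

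S. Budanova and E. Mbakop. Inference on linear programs via feasibility testing. arXiv:2610.25453, 2026.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

C. Chekuri, F. B. Shepherd, G. Oriolo, and M. G. Scutellà. Hardness of robust network design. *Networks*, 50, 2007.

S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 29, 1999.

I. Diakonikolas, C. Gao, D. M. Kane, and Y. Luo. Adaptive robust confidence sets in high dimensions. arXiv:2610.15723, 2026.

D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

Z. Fang, A. Santos, A. M. Shaikh, and A. Torgovitsky. Inference for large-scale linear systems with known coefficients. *Econometrica*, 91, 2023.

U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45, 1998.

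M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 1976.

S. Hirahara. NP-hardness of learning programs and partial MCSP. In *FOCS*, 2022.

W. Ji, L. Lei, and A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, 2023.

A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 37, 2009.

S. Khan, M. Saveski, and J. Ugander. Off-policy evaluation beyond overlap: Sharp partial identification under smoothness. In *ICML*, 2024.

N. Veldt, A. R. Benson, and J. Kleinberg. Hypergraph cuts with general splitting functions. *SIAM Review*, 64, 2022.

Z. Wang, Y. Liu, and Z. Zhang. Partial identification of policy values under network interference. In *ICML*, 2026.

A. D. Wyner. The wire-tap channel. *Bell System Technical Journal*, 54, 1975.

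Y. Zhang, M. J. Wainwright, and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *COLT*, 2014.

## A Auxiliary Lemmas

All lower bounds use *block experiments*, following Anonymous (2026, Theorem 5.3). The units form blocks of size $q$. Independently in each wave, each block draws one exposure and one Bernoulli outcome, shared by its units. Unsupported means are set to any completion of $m$. We repeatedly use Pinsker's inequality and

$$\operatorname{kl}(a',a)\le\frac{(a'-a)^2}{a(1-a)}\le\frac{16}3(a'-a)^2\qquad\big(a\in[\tfrac14,\tfrac34],\ a'\in[0,1]\big).\tag{2}$$

For $x\in\{\pm1\}^s$, let $P_x$ be the block experiment with uniform exposures and common unit means $m^x=\frac12\mathbf 1+\delta x$. Write $P_\pi$ for the mixture over $x\sim\pi$, and $P_{\rm unif}$ for the uniform mixture. A random sign vector is *$h$-wise uniform* if every set of at most $h$ coordinates is uniformly distributed.

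**Lemma A.1** (Separated cosets). *In time $2^{O(h)}$ one can list sets $C_w\subseteq\{\pm1\}^{16h}$, indexed by $w\in\{0,1\}^h$, such that a uniform element of each set is $h$-wise uniform and words in different sets differ in more than $h$ coordinates.*

*Proof.* This is the greedy Gilbert–Varshamov argument. A Hamming ball of radius $h$ in $\mathbb F_2^{16h}$ has at most $(16e)^h<2^{6h}$ points. We can therefore choose $16h$ columns in $\mathbb F_2^{6h}$, each different from every sum of at most $h-1$ earlier columns, including the empty sum. Any $h$ columns are then linearly independent. Hence the row space $C$ and all its cosets are $h$-wise uniform, and $|C|\le2^{6h}$.

Choose $2^h$ coset representatives in turn, each at distance more than $h$ from the earlier cosets. Fewer than $2^h2^{6h}2^{6h}<2^{16h}$ points are ever excluded, so this is possible. Finally convert bits to signs. □

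**Lemma A.2** (Hiding). *Let $p=1/s$. Suppose $\pi$ is a product over $g$ groups of coordinates, each of size at most $16h$ and each $h$-wise uniform. Then $\operatorname{TV}(P_\pi,P_{\rm unif})\le g4^{-h}$.*

*Proof.* Condition on the exposures, and let $n_e$ count the block–wave pairs assigned to $e$. Their outcomes have law $\bar P_e+x_e\dot P_e$, where $\bar P_e$ and $\dot P_e$ are the half-sum and half-difference of the two possible product laws. By (2), $\|\dot P_e\|_1\le4\delta\sqrt{n_e}$.

Expand the product of these laws over one group and average over $x$. The term indexed by a subset $J$ has coefficient $\mathbb E\prod_{e\in J}x_e$, which vanishes for $1\le|J|\le h$. The empty term is the uniform mixture. The conditional distance for this group is therefore at most $\sum_{|J|>h}\prod_{e\in J}4\delta\sqrt{n_e}$.

The counts are multinomial, so $\mathbb E\prod_{e\in J}n_e\le\{N/(qs)\}^{|J|}=\sigma^{-2|J|}$. By Jensen's inequality, the expected distance is at most

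$$2^{16h}(4\delta/\sigma)^h\le2^{16h}2^{-18h}=4^{-h}.$$

The groups are conditionally independent, and total variation is subadditive over products. □

**Lemma A.3** (A test from an interval). *Suppose $\mathcal M$ satisfies (1) and contains every $m^x$. Let $\widehat I$ be honest with lower limit $\widehat L$. For $\gamma>0$, put*

$$\mathcal A=\{\widehat L\le\kappa+\widehat Q-\gamma/2\},\qquad L_x=\mathbb E_{P_x}\{\operatorname{diam}\widehat I-\omega(m^x)\}_+.$$

*(a) If $\mathsf S$ is nearly quadratic with parameters $(\Pi,\kappa)$, then $P_x(\mathcal A)\le\alpha+(2L_x+4\zeta)/\gamma$.*

*(b) If $\theta^-(m^x)\le\kappa+Q(m^x)-\gamma$, then $P_x(\mathcal A)\ge1-\alpha-2\zeta/\gamma$.*

*Proof.* Proposition 4.1 gives $\mathbb E|\widehat Q-Q|\le\zeta$. In case (a), coverage implies $\theta^--\widehat L\le\operatorname{diam}\widehat I-\omega$, and hence

$$\kappa+\widehat Q-\widehat L\le(\operatorname{diam}\widehat I-\omega)_++\zeta+|\widehat Q-Q|.$$

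Apply Markov's inequality to the right side. In case (b), coverage and $|\widehat Q-Q|\le\gamma/2$ together imply $\mathcal A$. □

**Lemma A.4** (Reduction). *Suppose instances of an NP-hard promise problem are mapped in polynomial time to rational $(\mathsf S,\Pi,\kappa,\gamma)$, where $\mathsf S$ follows the schedule of Section 5 and $\mathcal M$ satisfies (1) and contains every $m^x$. Suppose that, as the instance size grows:*

*(i) $\zeta/\gamma\to0$;*

*(ii) every no-instance gives a nearly quadratic specification with parameters $(\Pi,\kappa)$;*

*(iii) every yes-instance has a prior $\pi$, supported on vectors satisfying the hypothesis of Lemma A.3(b), with $\operatorname{TV}(P_\pi,P_{\rm unif})\to0$ uniformly.*

*If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, every polynomial-time procedure honest on all these specifications has $\max_xL_x>(1-2\alpha)\gamma/4$ on infinitely many no-instances.*

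*Proof.* Suppose the inequality fails on all sufficiently large no-instances. Given an instance, simulate data from $P_{\rm unif}$, run the procedure, and check $\mathcal A$. This takes polynomial time, and fair coins simulate the data with exponentially small error.

On a no-instance, Lemma A.3(a) gives $P_{\rm unif}(\mathcal A)\le1/2+o(1)$. On a yes-instance, Lemma A.3(b) and (iii) give

$$P_{\rm unif}(\mathcal A)\ge P_\pi(\mathcal A)-o(1)\ge1-\alpha-o(1).$$

Since $1-\alpha>1/2$, a constant number of repetitions decides the problem with bounded error. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$. □

**An envelope specification.** Let $\mathcal Y\subseteq[-1,1]^s$ be the linear image of an explicitly given rational polytope of weights $\lambda$ with entries in $[0,1]$. Fix a rational $\eta\in(0,1)$ and the grid $\mathcal G=\{j/s:j\in\mathbb Z,\ |j|\le s\}$. For $x\in[-1,1]^s$, define

$$f_{\mathcal Y}(x)=\min\Big\{\tau(1-\eta)s+\sum_{e}\sum_{a\in\mathcal G}\beta_{ea}a^2+2\|x-\tau y-z\|_1\Big\}.\tag{3}$$

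The minimum is over $\tau\in[0,1]$, $y\in\mathcal Y$, and $\beta\ge0$ with $\sum_a\beta_{ea}=1-\tau$, where $z_e=\sum_a\beta_{ea}a$. If $\mathcal Y$ is empty, set $\tau=0$ and omit $y$.

**Lemma A.5** (Envelope). *One can construct in polynomial time a diffuse specification $\mathsf S_{\mathcal Y}$ with*

$$\mathcal M=[\tfrac12-\delta,\tfrac12+\delta]^s,\qquad \theta^-(\tfrac12\mathbf 1+\delta x)=\frac{\delta}{4s}f_{\mathcal Y}(x),\qquad\theta^+\equiv\frac\delta4.$$

*With $\Pi=I$ and $\kappa=0$, it satisfies (1) and has the following properties.*

*(a) If $x\in\mathcal Y\cap\{\pm1\}^s$, then $\theta^-(m^x)\le Q(m^x)-\eta\delta/4$.*

*(b) Let $\Lambda(y)=\sum_e\Lambda_e(y_e)$ be affine with slopes in $[-2,2]$. If $\Lambda_e(a)\le a^2$ on $\mathcal G$ and $\Lambda\le(1-\eta)s$ on $\mathcal Y$, then $f_{\mathcal Y}\ge\Lambda$.*

*(c) If $\|y\|_2^2\le(1-\eta)s$ on $\mathcal Y$, then $\mathsf S_{\mathcal Y}$ is nearly quadratic and $\omega(m^x)=0$ for every sign vector $x$.*

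*Proof.* Take $\tau=0$ and interpolate each $x_e$ between consecutive grid points. This gives

$$f_{\mathcal Y}(x)\le\min\{s,\ \|x\|_2^2+1\}.\tag{4}$$

Introduce unsupported cells for $\tau$, the entries of $\tau\lambda$ and $\beta$, and variables $u_e$ with $2u_e\ge|x_e-\tau y_e-z_e|$. All can be taken in $[0,1]$. Multiplying the constraints on $\lambda$ by $\tau$ makes every constraint linear in these variables.

Restrict $m$ to the stated cube. Add a target cell that is at most $\delta/4$ and at least $\delta/(4s)$ times the objective in (3), with $4\sum_eu_e$ as the last term. By (4), every $m$ in the cube is feasible, and the endpoints are as stated. The function $f_{\mathcal Y}$ is $2$-Lipschitz in $\ell_1$, so the specification is diffuse. Condition (1) holds because $\delta\le\sigma$.

Note that $Q(\frac12\mathbf 1+\delta x)=\delta\|x\|_2^2/(4s)$. For (a), take $\tau=1$ and $y=x$. For (b), the objective is at least

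$$\tau\Lambda(y)+\sum_{e,a}\beta_{ea}\Lambda_e(a)+\nabla\Lambda^\top(x-\tau y-z)=\Lambda(x).$$

For (c), apply (b) with $\Lambda_e(a)=2x_ea-x_e^2\le a^2$. It gives $f_{\mathcal Y}(x)\ge\|x\|_2^2$, and (4) completes both claims. □

## B Proofs of Main Results

### B.1 Proof of Theorem 4.1

**Coverage and radius.** The function $\Psi$ is a sum of maxima of affine functions, so steps 3 and 4 are linear programs. For $|a|\le1$,

$$\chi(a)=a^2-\min_j(a-j/N)^2\in[a^2-\sigma^2,\ a^2],$$

because $\sigma^2\ge1/N$. Each coordinate of the mean score has variance at most $\sigma^2$, and clipping reduces its error. Hence $\mathbb E\Psi(m)\le\mathbb E\|\widehat m-m\|_2^2\le s\sigma^2$. Markov's inequality gives $\Psi(m)\le\bar\Psi$ with probability at least $1-\alpha$, which proves honesty.

Also $\bar\Psi\le s\sigma^2/\alpha+\|\widehat m-m\|_2^2$. Every $m'\in\mathcal M$ with $\Psi(m')\le\bar\Psi$ therefore satisfies

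$$\|m'-m\|_2\le r:=\sigma\sqrt{2s/\alpha}+2\|\widehat m-m\|_2,\qquad \mathbb Er\le3\sigma\sqrt{s/\alpha}.$$

**Upper bound.** Let $\Omega(t)$ be the largest change of either endpoint between points of $\mathcal M$ at Euclidean distance at most $t$. The excess length is at most $2\Omega(r)$. For diffuse specifications $\Omega(t)\le t/\sqrt s$, which gives the last assertion.

Set $r_0=(1-2\alpha)\sigma/8$. Subdividing segments in the convex set $\mathcal M$ gives $\Omega(r)\le(1+r/r_0)\Omega(r_0)$. Thus

$$\mathfrak L(\widehat I^{\rm proj},\mathsf S)\le\frac{50\sqrt{s/\alpha}}{1-2\alpha}\,\Omega(r_0).\tag{5}$$

**Lower bound.** Choose $m,m'$ attaining $\Omega(r_0)$, ordered so that $\Theta(m')$ extends beyond $\Theta(m)$ by that amount. Split the blocks into two equal types. A block of type $j\in\{1,2\}$ receives exposure $j$ with probability $1-(s-1)p\ge p$, and each other supported exposure with probability $p$.

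Under $P$, every unit has supported means $m$. Under $P'$, a unit of type $j$ has mean $m_j$ in cell $j$, mean $2m'_{3-j}-m_{3-j}$ in cell $3-j$, and mean $m'_e$ in every cell $e>2$. These values lie in $[0,1]$ because $r_0\le1/8$, and they average to $m'$.

The two laws differ only on exposures of probability $p$. By (2),

$$\operatorname{KL}(P',P)\le\frac{Np}{q}\cdot\frac{64}3r_0^2,\qquad\text{so}\qquad\operatorname{TV}(P,P')\le\frac{1-2\alpha}2.$$

Under $P$, an honest interval therefore covers both identified sets with probability at least $(1-2\alpha)/2$. Its excess on that event is at least $\Omega(r_0)$. Hence $\mathfrak R(\mathsf S)\ge(1-2\alpha)\Omega(r_0)/2$. Combine this with (5). □

### B.2 Proof of Proposition 4.1

Write $\Pi(X_i-\frac12\mathbf 1)=a_i+\xi_i$, where $a_i$ is the mean. Then $\|a_i\|_2\le\sqrt s/2$ and $\Sigma_i=\operatorname{Cov}(\xi_i)\preceq I/p$. With $v_i=N^{-1}\sum_{j\not\sim i}a_j$,

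$$4s\delta\{\widehat Q-Q(m)\}=-\frac1{N^2}\sum_{i\sim j}a_i^\top a_j+\frac2N\sum_i\xi_i^\top v_i+\frac1{N^2}\sum_{i\not\sim j}\xi_i^\top\xi_j.$$

The first term has absolute value at most $qs/(4N)\le\sigma^2/4$.

By (1), $\|v_i\|_2\le\sigma\sqrt s+q\sqrt s/(2N)\le\frac54\sigma\sqrt s$. At most $Nq$ covariances contribute to the variance of the second term. Its $L^2$ norm is thus at most $2\sigma\max_i\|v_i\|_2\le\frac52\sigma^2\sqrt s$.

For the third term, consider $\mathbb E(\xi_i^\top\xi_j)(\xi_{i'}^\top\xi_{j'})$ with $i\not\sim j$ and $i'\not\sim j'$. It vanishes if one index is unrelated to both indices of the other pair. Otherwise either $i\sim i'$ and $j\sim j'$, or $i\sim j'$ and $j\sim i'$. There are at most $2N^2q^2$ such tuples. Each contributes at most $s/p^2$, by Cauchy–Schwarz and $\mathbb E(\xi_i^\top\xi_j)^2=\operatorname{tr}(\Sigma_i\Sigma_j)$. The $L^2$ norm of this term is at most $\sqrt{2s}\,\sigma^2$.

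Altogether $\|\widehat Q-Q(m)\|_{L^2}\le5\sigma^2\sqrt s/(4s\delta)\le\zeta$.

Now let $\mathsf S$ be nearly quadratic and put $t=\zeta(1+\alpha^{-1/2})$. Take the lower limit $\kappa+\widehat Q-t$. Take the upper limit to be the constant $\theta^+$ or $-\kappa-\widehat Q+t$, as appropriate, and report the hull of the two limits. This interval covers $\Theta(m)$ when $|\widehat Q-Q|\le\zeta/\sqrt\alpha$, which has probability at least $1-\alpha$. Its expected excess is at most $2(t+2\zeta)\le8\zeta/\sqrt\alpha$. □

### B.3 Proof of Theorem 5.1

We use the following result of Feige (1998, Proposition 2.1.2). Consider formulas in conjunctive normal form with exactly three literals per clause and each variable in exactly five clauses. For some rational $\eta_0\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\eta_0$ fraction of the clauses.

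**Construction.** Take such a formula, with $v$ variables and $5v/3$ clauses. Let $h=\lceil\log_2v\rceil$, $g=\lceil v/h\rceil$, and $s=16gh\le32v$. Divide the variables into $g$ groups of size $h$, adding dummy variables if needed.

For each group $j$, let $\lambda_j$ be a probability distribution on the words $\bigcup_wC_w$ of Lemma A.1. A word in $C_w$ assigns the values $w$ to the variables of that group, so each literal has a probability of being true. Require the three probabilities in each clause to sum to at least one. Let $\mathcal Y$ be the set of resulting mean vectors $y=(y_1,\dots,y_g)$, where $y_j=\sum_c\lambda_j(c)c$.

Use $\mathsf S_{\mathcal Y}$ with $\eta=\eta_0/144$ and $\gamma=\eta\delta/4$. The construction takes polynomial time, and $\zeta/\gamma=O(s^{-1/2})$.

**Yes-instances.** Let $(w_1,\dots,w_g)$ satisfy the formula, and let $\pi$ be uniform on $\prod_jC_{w_j}$. This set lies in $\mathcal Y$. Lemma A.5(a) gives the required drop $\gamma$, and Lemma A.2 gives $\operatorname{TV}(P_\pi,P_{\rm unif})\le1/v$.

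**No-instances.** Fix feasible weights and choose a most probable assignment in each group. Call a group *mixed* if that assignment has probability at most $2/3$. A clause violated by the chosen assignments contains a literal that is true with probability at least $1/3$, so the group of that literal is mixed. Each group meets at most $5h$ clauses. There are therefore at least $\eta_0v/(3h)$ mixed groups.

Draw $c,c'$ independently from $\lambda_j$. Then $16h-\|y_j\|_2^2$ is twice their expected Hamming distance. In a mixed group they encode different assignments with probability at least $1/3$, so this quantity is at least $2h/3$. Summing over groups,

$$s-\|y\|_2^2\ge2\eta_0v/9\ge\eta s.$$

By Lemma A.5(c), the specification is nearly quadratic and $\omega(m^x)=0$ for every $x$.

**Conclusion.** Lemma A.4 gives infinitely many no-instances for which some $P_x$ has expected length above $(1-2\alpha)\gamma/4\ge c_\alpha\sigma$. Proposition 4.1 bounds $\mathfrak R$ on these instances. □

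### B.4 Proof of Theorem 5.2

It is NP-complete to decide whether a simple graph on $v\ge2$ vertices has a cut with at least $k$ edges, where $1\le k\le v^2$ (Garey et al., 1976).

**A cut function containing parities.** Give each vertex a group of $v$ coordinates, and let $W$ be the set of all $d=v^2$ coordinates. For each edge, let $T$ be the union of its two groups. For $S\subseteq W$, define

$$F_0(S)=\frac{|S|(d-|S|)}d,$$

$$F(S)=F_0(S)+d^{-2}\Big[(k-1)\mathbf 1\{\varnothing\ne S\ne W\}-\#\{T:|S\cap T|\text{ is odd}\}\Big].$$

The parities of $S$ in the vertex groups define a cut, and the last count is its size. Both functions vanish at $\varnothing$ and $W$. On a no-instance, $F\ge F_0$. On a yes-instance, $F(S)\le F_0(S)-d^{-2}$ whenever the parities of $S$ encode a cut of size at least $k$.

Let $n_{ee'}\le v$ count the sets $T$ containing both $e$ and $e'$. Put $G(i)=i(2v-i)-\mathbf 1\{i\text{ odd}\}$. Then

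$$F(S)=\sum_{\{e,e'\}}\Big(\frac1d-\frac{n_{ee'}}{d^2}\Big)\mathbf 1\{|S\cap\{e,e'\}|=1\}+\frac1{d^2}\sum_TG(|S\cap T|)+\frac{k-1}{d^2}\mathbf 1\{\varnothing\ne S\ne W\}.$$

The coefficients are nonnegative, and the second differences of $G$ are $0$ or $-4$. Every summand therefore has the form $\varphi(|S\cap U|)$, where $\varphi$ is concave and vanishes at $0$ and $t=|U|$. In particular, $F\ge0$. Comparing second differences gives

$$\varphi(i)=\sum_{j=1}^{t-1}\frac{2\varphi(j)-\varphi(j-1)-\varphi(j+1)}t\,\min\{(t-j)i,\ j(t-i)\},\tag{6}$$

again with nonnegative coefficients.

**A nearly quadratic value function.** For $y,z\in\mathbb R^W$, set

$$\widetilde F(y)=\int_{\mathbb R}F(\{e:y_e>u\})\,du,\qquad\psi(a)=\frac1s\sum_{j=1}^s(|a|-j/s)_+,$$

$$f(z)=\min_y\Big\{\sum_e\psi(z_e-y_e)+\widetilde F(y)\Big\}.$$

The function $f$ is unchanged by adding a constant to all coordinates, and it is $1$-Lipschitz in $\ell_1$. Clipping $y$ to $[\min z,\max z]$ cannot increase the objective. A Riemann-sum comparison gives $a^2/2-1/s\le\psi(a)\le a^2/2$ for $|a|\le1$.

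Suppose $\max z-\min z\le1$. Let $\bar z$ be the average coordinate and $\rho=z-\bar z\mathbf 1$. For every $S$,

$$\sum_{e\in S}\rho_e=\frac1d\sum_{e\in S,\ e'\notin S}(z_e-z_{e'})\le F_0(S).$$

On a no-instance, integrating over level sets gives $\widetilde F(y)\ge\rho^\top y$. Also $\frac12\|z-y\|_2^2\ge\rho^\top(z-y)-\frac12\|\rho\|_2^2$ and $\rho^\top z=\|\rho\|_2^2$. These facts and the choice $y=\bar z\mathbf 1$ give

$$\tfrac12\|\rho\|_2^2-d/s\le f(z)\le\tfrac12\|\rho\|_2^2.\tag{7}$$

On a yes-instance, let $z=\mathbf 1_S$ encode a cut of size at least $k$. Then $\|\rho\|_2^2=F_0(S)\le d$. Taking $y=\bar z\mathbf 1+\tau\rho$ with $\tau=d^{-3}$ yields

$$f(z)\le\tfrac12(1-\tau)^2F_0(S)+\tau\{F_0(S)-d^{-2}\}\le\tfrac12\|\rho\|_2^2-\tfrac12d^{-5}.\tag{8}$$

**Representation by hinges.** With $i_u=\#\{e\in U:y_e>u\}$,

$$\int\min\{(t-j)i_u,\ j(t-i_u)\}\,du=\min_{w\in\mathbb R}\sum_{e\in U}\{(t-j)(y_e-w)_++j(w-y_e)_+\}.$$

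Indeed, the sum on the right integrates the first entry of the minimum over $u\ge w$ and the second over $u<w$. Equality holds when $w$ is the $j$th largest coordinate of $y$ in $U$.

Together with (6), this writes $f(z)$ as the minimum, over auxiliary coordinates, of a sum

$$\sum_H\lambda_H\,(z_{a_H}-z_{a'_H}-c_H)_+,\qquad\lambda_H\ge0,\quad c_H\in[0,1].\tag{9}$$

Here $z$ has been extended by $y$ and the variables $w$. The number of terms is polynomial in $v$ and $s$. Some minimizer has every auxiliary coordinate within the range of the original coordinates.

**The metric specification.** Fix an integer $J>12/\varepsilon$ and set $s=v^J$. Make $s/d$ disjoint copies of the following graph.

1. Use a supported cell for each element of $W$, and join every two of them by an edge of length $2\delta$.
2. Add an unsupported cell for each auxiliary coordinate in (9).
3. For each term $H$, add an unsupported cell. Join it to $a_H$ with length $1/8+2\delta c_H$ and to $a'_H$ with length $1/8$.

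With sums running over all copies, define

$$\ell^\top\nu=\frac1s\sum_H\lambda_H(\nu_H-\nu_{a'_H}),\qquad\kappa=-\frac1{8s}\sum_H\lambda_H.$$

Then $\ell^\top\mathbf 1=0$. Every feasible $\nu$ satisfies

$$\nu_H-\nu_{a'_H}\ge(\nu_{a_H}-\nu_{a'_H}-2\delta c_H)_+-1/8.\tag{10}$$

Conversely, take any $m\in[1/4,3/4]^s$ whose restriction $m_B$ to each copy $B$ has range at most $2\delta$. Set the auxiliary cells to $2\delta$ times the minimizer described above for $z=m_B/(2\delta)$, and impose equality in (10). Then $\nu_H\in[1/8,5/8]$. Moreover, $\nu_H$ lies below both of its neighbors because $2\delta<1/8$, so all distance rows hold. Thus $\mathcal M$ consists of exactly these vectors $m$, and

$$\theta^-(m)=\kappa+\frac{2\delta}s\sum_Bf\Big(\frac{m_B}{2\delta}\Big),\qquad\theta^+(m)=-\theta^-(\mathbf 1-m).$$

The second identity holds because $\nu\mapsto\mathbf 1-\nu$ preserves every row. The Lipschitz bound on $f$ makes the specification diffuse.

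**Conclusion.** Let $\Pi$ subtract the average within each copy. Then (1) holds, $\mathcal M$ contains every $m^x$, and $Q(\mathbf 1-m)=Q(m)$. Writing $\rho_B$ for the centered version of $m_B/(2\delta)$, we have $Q(m)=(2\delta/s)\sum_B\frac12\|\rho_B\|_2^2$.

On a no-instance, (7) gives $|\theta^--\kappa-Q|\le2\delta/s$. The reflection identity gives the same bound for $|\theta^++\kappa+Q|$. Hence the specification is nearly quadratic.

On a yes-instance, fix a cut of size at least $k$. Independently in each copy and vertex group, choose signs uniformly, subject to the number of positive signs having the parity that this cut prescribes. By (8), every resulting $x$ satisfies the hypothesis of Lemma A.3(b) with

$$\gamma=\delta d^{-6}=\delta s^{-12/J}.$$

Each group is $(v-1)$-wise uniform, so Lemma A.2 bounds the total variation distance by $s4^{-(v-1)}\to0$. Finally, $\zeta/\gamma\to0$ because $12/J<\varepsilon<1/2$.

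Lemma A.4 gives $\mathfrak L>(1-2\alpha)\gamma/4$ on infinitely many no-instances. This exceeds $\sigma s^{-\varepsilon}$ for large $s$. Proposition 4.1 bounds $\mathfrak R$. □

### B.5 Proof of Theorem 5.3

Let $g=2^h$, $\eta=1/128$, and $\gamma=\eta\delta/4$. For $w=(w_1,\dots,w_g)\in(\{0,1\}^h)^g$, let $\mathcal Y_w$ be the convex hull of $\prod_jC_{w_j}$. We compare $\mathsf S_{\mathcal Y_w}$ with $\mathsf S_\varnothing$, which is nearly quadratic by Lemma A.5(c).

**Oracle answers.** For a query $\frac12\mathbf 1+\delta x$, let $\varsigma$ be the sign vector of $x$, counting zero as positive. Bracket each $x_e$ by consecutive grid points $a,a'$ with $\varsigma_ea\ge0$ and $\varsigma_ea'\ge0$. Define

$$\Lambda_e(y)=(a+a')y-aa'=y^2-(y-a)(y-a').$$

Its slope lies in $[-2,2]$, it is at most $y^2$ on the grid, and $\Lambda_e(-\varsigma_e)\le0$. For every sign vector $y$, it follows that $\Lambda(y)\le s-\operatorname{dist}(y,\varsigma)$, in Hamming distance. Taking $\tau=0$ in (3) shows $f_{\mathcal Y}(x)\le\Lambda(x)$ for every $\mathcal Y$.

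Say that the query *touches* $w$ if some $y\in\prod_jC_{w_j}$ has $\operatorname{dist}(y,\varsigma)<\eta s=gh/8$. If it does not, Lemma A.5(b) shows that $\Lambda$ supports both $f_\varnothing$ and $f_{\mathcal Y_w}$ at $x$. Let the oracle for $\mathsf S_\varnothing$ always return the value and slope given by $\Lambda$, rescaled to $\theta^-$. Let the oracle for $\mathsf S_{\mathcal Y_w}$ return the same answer whenever $w$ is not touched.

**Counting touched assignments.** If $w$ is touched, the corresponding $y$ differs from $\varsigma$ in more than $h/2$ places in fewer than $g/4$ groups. In every other group, $\varsigma$ determines $w_j$, by the separation in Lemma A.1. For $h\ge4$, one query therefore touches at most a fraction

$$2^g\,2^{gh/4}/2^{gh}\le2^{-gh/2}=2^{-s/32}$$

of all $w$.

**Conclusion.** Run the procedure under $P_{\rm unif}$ with the oracle for $\mathsf S_\varnothing$. By averaging, some fixed $w$ is touched with probability at most $2^{-s/64}$. Replacing the oracle by the one for $\mathsf S_{\mathcal Y_w}$ changes the probability of the event $\mathcal A$ in Lemma A.3 by at most this amount. Replacing the data law by the uniform mixture over $\prod_jC_{w_j}$ changes it by at most $2^{-h}$, by Lemma A.2.

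After both replacements, Lemmas A.5(a) and A.3(b) give probability at least $1-\alpha-2\zeta/\gamma$. The original run thus has $P_{\rm unif}(\mathcal A)\ge1-\alpha-o(1)$. For large $h$, Lemma A.3(a) forces

$$\mathfrak L(\widehat I,\mathsf S_\varnothing)\ge(1-2\alpha)\gamma/4\ge c_\alpha\sigma.$$

Proposition 4.1 gives $\mathfrak R(\mathsf S_\varnothing)\le C_\alpha\sigma/\sqrt s$. □
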